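# Contested Logistics without Intelligence: Fleet Sizes for Two-Way Maps and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contested logistics game, a planner commits vehicles to routes before learning what an adversary has destroyed. We ask how many vehicles make up for this ignorance. We prove that every connected undirected network has a random tour, which can be sampled in linear time, with the following property. Whichever $b$ roads and junctions are destroyed, each location still connected to the depot is reached before any destroyed site with probability at least $108^{-b}$. This bound depends on neither the size of the network nor its degrees. The closest earlier bound decays exponentially in the total degree of the destroyed junctions. We apply the tour to games with two-way roads, a horizon long enough for repeated sweeps of the map, and fixed numbers of vehicle and package types. There, $2^{O(b)}\log(2/\epsilon)$ vehicles, routed with no model of the adversary, earn in expectation a $1-\epsilon$ fraction of the clairvoyant optimum against every attack on at most $b$ sites. We show that order $4^b$ vehicles can be necessary, and that no map-independent fleet gives this guarantee with one-way roads or short horizons.

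**Keywords:** Logistics · Network interdiction · Fault-tolerant routing

## 1 Introduction

Contested Logistics (CL) games were introduced by Černý et al. [5]. The logistics player, *Blue*, routes vehicles called *connectors*. At the same time the interdiction player, *Red*, attacks the network. A connector that runs into the attack is lost. Blue may adapt its loads to the attack, but not its routes.

Černý et al. prove that finding an equilibrium is NP-hard, and compute equilibria by repeatedly solving integer programs. In their experiments, plans that underestimate Red's budget collapse, and a heuristic that only spreads the routes out is easily exploited. This raises a basic question. Does Blue need a model of Red, or can a large enough fleet do as well as if it had seen the attack? If so, must the fleet grow with the map?

One might expect that it must. A map with $M$ sites admits about $M^b$ attacks of size $b$. Disjoint routes do not resolve the question, because an attack can hit all of them and still leave a detour open. Junctions are especially awkward, since a single port or rail yard can touch arbitrarily many roads.

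We show that for two-way roads and long horizons, the size of the map is irrelevant. Our contributions are the following.

- We construct a random tour of any connected undirected graph that reaches each surviving destination, ahead of any $b$ destroyed roads and junctions, with probability at least $108^{-b}$ (Theorem 1). The tour does not depend on $b$ or on the destination. The new ingredient is a random pruning that, with probability $2^{-O(b)}$, leaves each destroyed junction only two entrances and keeps the destination reachable.
- We solve two-way CL games with long horizons and large fleets (Theorem 2). With $k$ connector types and $q$ package types, $O(108^b\,k\log(2kq/\epsilon))$ connectors per type earn a $1-\epsilon$ fraction of the clairvoyant optimum against every attack on at most $b$ sites. The result allows capacities, transfers between modes and Leontief demands. A fleet that also grows logarithmically with the map yields an exact pure equilibrium.
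- We show that $(1-\epsilon)4^b/2$ connectors can be necessary, even to bring the value of the game within $1-\epsilon$ of its clairvoyant counterpart (Theorem 3). The base 4 is exact when only roads can be attacked. We also show that the attack-by-attack guarantee needs both two-way roads and a long horizon (Proposition 6).

## 2 Related Work

**Exploration and Routing under Failures.** The closest result is due to Petručeņa [11], who studies a walker that discovers an undirected graph online and dies on entering a fatal node. A randomized depth-first search succeeds with probability at least $2^{-d}$, where $d$ counts the edges leading to fatal nodes. Proposition 2 is a version of this bound. We claim no novelty for it, or for the bound $4^{-b}$ for road attacks that follows from it. For junctions, $d$ is unbounded even when $b=1$. Theorem 1 uses knowledge of the map to remove the dependence on $d$.

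For one fixed destination, applying the reachability preservers of Baswana et al. [1] from both ends reduces the degrees to $2^{O(b)}$. This gives a doubly exponential bound, and it does not serve all destinations at once. Replacement path coverings [3,13] also preserve distances, but their size grows with the hop length. Two independent spanning trees [7] handle a single failure.

Our pruning draws on several known ideas. Random sampling separates failures from a surviving path in [13]. Duan and Pettie [6] and Parter et al. [10] control high-degree failures with hierarchies of logarithmic depth. Kosinas [8] analyzes the components of a depth-first tree after node failures, and Proposition 3 uses the same decomposition. Low points are due to Tarjan [12].

**Interdiction Games.** Recourse in CL follows the randomized interdiction model of Bertsimas et al. [2]. Matuschke [9] proves strong hardness results for its path-based version. Černý et al. [4] study a single vehicle with additive penalties, and again examine a misjudged budget experimentally. These works optimize against a given budget. We instead compare one strategy, attack by attack, with a planner who knows the attack.

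## 3 Contested Logistics on Two-Way Maps

The game is played over $T$ timesteps on an undirected loopless graph $G$. We call its edges *roads* and its nodes *junctions*. Both are *sites*, and $M$ is the number of sites.

### 3.1 Blue's Strategy Space

A set $\mathcal W$ of nodes holds warehouses with unlimited storage. There are $q$ types of divisible packages. Warehouse $w$ has supply $S(w,p)$ and demand $D(w,p)$ for package $p$.

There are $k$ connector types, with $K$ connectors of each. A type has a depot in $\mathcal W$, a set of usable roads, and positive weight and volume limits. Each usable road has a travel time, the same in both directions. Connectors load and unload only at warehouses, and may wait at their depots. A *logistics plan* $\lambda$ assigns a timed walk to every connector.

### 3.2 Red's Strategy Space

An *interdiction plan* $\iota$ is a set of sites whose total cost is within Red's budget. Warehouses themselves are not attacked. A vulnerable warehouse can be modeled as a leaf behind a junction. A walk is *safe* if it avoids $\iota$. A connector that enters a site of $\iota$ is destroyed with its load, but its earlier deliveries stand.

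In [5], Red attacks arcs of a directed graph. Our games fit that model, up to the time spent crossing junctions. Put a node in the middle of each road, split every attackable node $z$ into an arc $z_{\rm in}\to z_{\rm out}$, and price all other arcs above the budget.

### 3.3 Utilities

If the final stocks are $s(w,p)$, Blue receives the capped Leontief payoff

$$\sum_w P(w)\min\Big\{U(w),\ \min_{p:D(w,p)>0}\frac{s(w,p)}{D(w,p)}\Big\},$$

where $P,U\ge0$ and the sum is over warehouses with some demand. The utility $u(\lambda,\iota)$ is the largest payoff over all loadings of the routes $\lambda$, chosen with knowledge of $\iota$. Red minimizes $u$. For mixed strategies, $u$ denotes the expectation.

Call two warehouses *linked* under $\iota$ if some connector type can reach both safely from its depot. Chains of links partition $\mathcal W$ into *classes*. The *clairvoyant optimum* pools the supplies of each class:

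$$\begin{aligned}\mathrm{OPT}(\iota)=\max_g\ &\sum_w P(w)g_w\\ \text{s.t. }&\sum_{w\in C}D(w,p)g_w\le\sum_{w\in C}S(w,p)&&\text{for all classes }C\text{ and packages }p,\\ &0\le g_w\le U(w).\end{aligned}$$

Here $g_w=0$ for warehouses without demand.

**Proposition 1.** *For every fleet, horizon and logistics plan, $u(\lambda,\iota)\le\mathrm{OPT}(\iota)$.*

*Proof.* The warehouses that a connector visits before its destruction are pairwise linked. Hence no package moves between classes, and the units of satisfied demand form a feasible $g$. ∎

## 4 Computing Solutions without Knowing the Attack

Our main result concerns a single connector.

**Theorem 1.** *Let $G$ be a connected undirected graph with a root $r$. Algorithm 1 samples in linear time a closed walk from $r$ that visits every node and crosses each road at most twice. For every set $\iota$ of sites with $r\notin\iota$, and every node $v$ connected to $r$ in $G-\iota$,*

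$$\Pr[\text{the walk reaches }v\text{ before entering }\iota]\ \ge\ 108^{-|\iota|}.$$

We first subdivide every road by a *midpoint*, so that all sites are nodes. A walk in the subdivided graph gives a walk on the original map once we erase U-turns at midpoints. Until Theorem 1 is proved, $G$ denotes the subdivided graph.

Let $F$ be a depth-first search tree of $G$ rooted at $r$, and let $F_c$ be the subtree of a node $c$. Every non-tree edge joins a node to one of its ancestors. We call it a *back edge*, and call the ancestor its *head*. One endpoint of a back edge is a midpoint, whose only other edge must lead to its parent. Therefore **back edges start only at leaves of $F$, and at most one starts at each leaf.**

---

**Algorithm 1: Pruned Random Tour**

1. Declare each node *closed* independently with probability $1/3$. Delete all back edges with a closed head, obtaining $G_1$.
2. Let $\mathrm{low}(c)$ be the least depth of the head of a back edge of $G_1$ starting in $F_c$, or $\infty$ if there is none. A child $c$ of $x$ is *anchored* if $\mathrm{low}(c)<\mathrm{depth}(x)$.
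3. At each node with anchored children, choose one with least $\mathrm{low}$ as the *main* child. The other anchored children, and the tree edges to them, are *spare*.
4. Declare each node *pruned* independently with probability $1/2$. Delete the edges from pruned nodes to their spare children, obtaining $G_2$.
5. Run Visit$(r)$ in $G_2$, with all edges initially unmarked.

Visit$(x)$: if $x$ has no unmarked edge, return. Otherwise mark one, say $e=xy$, and perform both of the following actions in uniformly random order.

- *Stay:* call Visit$(x)$.
- *Go:* cross $e$, call Visit$(y)$, and cross back.

---

### 4.1 Touring a Graph with Few Dangerous Edges

The following bound is essentially that of [11]. We include a proof for our form of the search.

**Proposition 2.** *Let $H$ be a connected graph, $X$ a set of nodes, and $x\notin X$. Let $Z$ be the component of $x$ in $H-X$, and let $d$ be the number of edges between $Z$ and $X$. Then* Visit$(x)$ *crosses each edge of $H$ once in each direction. It reaches any given $v\in Z$ before $X$ with probability at least $2^{-d}$.*

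*Proof.* We use induction on the number of edges. The edgeless case is trivial. Let $e=xy$ be the first marked edge. A call sees only the component of unmarked edges that contains its argument. If $H-e$ is connected, the first action tours all of it and the second call returns immediately. Otherwise each action tours one component of $H-e$. This proves the first claim.

For the second, let $Z'$ be the component of $v$ in $H-e-X$. Let $d'\le d$ count the edges of $H-e$ between $Z'$ and $X$. Call an action *good* if its recursive call starts in $Z'$. At least one action is good, because $Z'$ contains $x$ or $y$. If a good action goes first, it succeeds with probability at least $2^{-d'}$ by induction. This settles the case $d'\le d-1$.

Suppose that $d'=d$. Then $y\notin X$, and every edge between $Z$ and $X$ starts in $Z'$. If $Z'=Z$, both actions are good. Otherwise $Z\setminus Z'$ has no edge to $X$, so it is an entire component of $H-e$. The action touring it is harmless, and the good action succeeds with probability at least $2^{-d}$ in either order. ∎

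The search alone cannot prove Theorem 1. On a path whose nodes are all adjacent to one destroyed hub, it may face a fatal coin toss at every step.

### 4.2 Reducing Junctions to Two Entrances

Fix $\iota$ and $v$ as in Theorem 1, and put $b=|\iota|$. Both deletion steps act on the whole graph. We show that in each step, only $O(b)$ coins have to fall correctly.

**Proposition 3.** *With probability at least $(4/27)^b$, all nodes of $\iota$ are closed and $v$ is connected to $r$ in $G_1-\iota$.*

*Proof.* Call a component of $F-\iota$ *inner* if it contains the parent of a node of $\iota$. There are at most $b$ inner components.

An edge of $G-\iota$ joining two different components is a back edge. The tree path from its head down to its other endpoint meets $\iota$, and the first such node has its parent in the head's component. So every edge between components is incident with an inner component.

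Contract the components of $F-\iota$ in $G-\iota$, and take a simple path from the component of $r$ to that of $v$. Each inner component meets at most two edges of this path. The path therefore consists of at most $2b$ back edges, whose heads lie outside $\iota$.

With probability at least $(1/3)^b(2/3)^{2b}=(4/27)^b$, all nodes of $\iota$ are closed and none of these heads is. Since $G_1$ contains $F$, the claim follows. ∎

**Proposition 4.** *The graph $G_2$ is always connected. Condition on any outcome of Step 1 for which the event of Proposition 3 holds. Then, with probability at least $4^{-b}$, the component of $r$ in $G_2-\iota$ contains $v$ and has at most $2b$ edges to $\iota$.*

*Proof.* Let $G_0$ be $G_1$ without all spare edges, so that $G_0\subseteq G_2\subseteq G_1$.

*The graph $G_0$ is connected.* It suffices to join each $c\ne r$ to a node of smaller depth. If $c$ is not spare, use its parent edge. Now let $c$ be spare, and hence anchored.

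If an anchored node $z$ is not a leaf, then $\mathrm{low}(z)$ is attained by one of its children, because back edges start only at leaves. That child is anchored, since $\mathrm{low}(z)<\mathrm{depth}(z)$. So $z$ has a main child, with the same value of $\mathrm{low}$.

Following main children from $c$ thus leads to a leaf whose back edge ends at depth $\mathrm{low}(c)<\mathrm{depth}(c)$. All these edges lie in $G_0$.

*Removing dead ends.* Let $c$ be a child of some $x\in\iota$ that is not anchored. No back edge of $G_1$ from $F_c$ ends above $x$. None ends at $x$ either, because $x$ is closed. Hence $xc$ is the only edge of $G_1$ leaving $F_c$. Call such a subtree a *dead end*, and let $V^*$ be the set of nodes in no dead end.

Every node connected to $r$ in $G_1-\iota$ lies in $V^*$. Moreover, $G_0[V^*]$ is connected, because a simple path between nodes of $V^*$ cannot enter a dead end.

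*Counting components.* A node $x\in\iota\cap V^*$ is the head of no back edge of $G_1$. Apart from edges to its spare children, it therefore has at most two edges in $G_1[V^*]$:

- the edge to its parent;
- the edge to its main child or, if $x$ is a leaf, its own back edge.

In particular, $x$ has degree at most two in $G_0[V^*]$. Deleting such a node adds at most one component, so $G_0[V^*]-\iota$ has at most $b+1$ components.

Since $r$ and $v$ are connected in $G_1[V^*]-\iota$, some set of at most $b$ spare edges connects them when added to $G_0[V^*]-\iota$. None of these edges touches $\iota$.

With probability at least $2^{-b}2^{-b}$, every node of $\iota$ is pruned and no parent endpoint of these edges is. Then $v$ is connected to $r$ in $G_2-\iota$. Their component lies in $V^*$, so each node of $\iota$ is joined to it by at most the two edges listed above. ∎

*Proof of Theorem 1.* On the events of Propositions 3 and 4, Proposition 2 applies to $G_2$ with $d\le2b$. The success probability is therefore at least

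$$(4/27)^b\cdot4^{-b}\cdot4^{-b}=108^{-b}.$$

As $G_2$ is connected and spanning, the walk visits every node and crosses each road at most twice. The tree, the low points and the walk are all computed in linear time. ∎

If only roads are attacked, all nodes of $\iota$ are midpoints and already have degree two. Running Visit on $G$ itself then succeeds with probability at least $4^{-b}$.

The roads by which a tour first enters each node form its *first-visit tree*. If the tour reaches $v$ safely, the tree paths to $v$ and to all earlier nodes are safe.

**Corollary 1.** *Every connected rooted undirected graph with $M$ sites has a family of $\lceil108^b(b+1)\ln(M+1)\rceil$ spanning trees with the following property. After any failure of at most $b$ nodes and edges, every node still connected to the root has an intact root path in one of the trees.*

*Proof.* Take the first-visit trees of independent tours. There are fewer than $(M+1)^{b+1}$ pairs $(\iota,v)$. Each fails in all the trees with probability at most $(M+1)^{-(b+1)}$. ∎

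The experiments in [5] attack the two directions of a road separately. The tour tolerates this too.

**Corollary 2.** *The bound of Theorem 1 holds when some elements of $\iota$ block only one direction of a road, for every $v$ that remains reachable from $r$.*

*Proof.* Let $\bar\iota$ be the attack that destroys these roads entirely. Choose a safe path to $v$ that enters each component of $G-\bar\iota$ at most once, and uses roads of $\bar\iota$ only between components. Remove the roads it uses from $\bar\iota$, obtaining $\iota'$.

In $G-\iota'$, each restored road is a bridge separating $r$ from $v$. A tour that reaches $v$ before $\iota'$ has crossed each of them an odd number of times, and at most twice. It has thus crossed each exactly once, in the safe direction. Apply Theorem 1 to $\iota'$. ∎

### 4.3 From Tours to Logistics Plans

We return to the model of Section 3. Let $L$ be the largest total travel time of the roads usable by one type. Let $N$ be a positive integer such that every connector can carry a $1/N$ fraction of the entire supply. Put $R=\lfloor K/(2k)\rfloor$.

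A tour defines a *sweep*: for each warehouse in order of first visit, make $N$ round trips to it from the depot along the first-visit tree. A sweep takes at most $2N|\mathcal W|L$ timesteps.

Blue's mixed strategy $\mu$ is as follows. For each type, sample $R$ independent tours of the part of its road network that contains its depot. Divide time into $2k$ *waves* of length $2N|\mathcal W|L$. In each wave, $R$ fresh connectors of each type perform that type's $R$ sweeps, while all others wait. The strategy does not depend on Red's budget or costs, or on the demands and payoffs.

**Theorem 2.** *Consider a two-way CL game with $T\ge4kN|\mathcal W|L$.*

1. *For every interdiction plan $\iota$,*
$$u(\mu,\iota)\ \ge\ \Big(1-2kq\,e^{-R/108^{|\iota|}}\Big)\,\mathrm{OPT}(\iota).$$
2. *Let $0<\eta<1$ and $R\ge108^b\ln\big(k|\mathcal W|(M+1)^b/\eta\big)$. With probability at least $1-\eta$, a plan $\lambda$ drawn from $\mu$ satisfies $u(\lambda,\iota)=\mathrm{OPT}(\iota)$ simultaneously for all $\iota$ with $|\iota|\le b$.*

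*If only roads can be attacked, both statements hold with 4 in place of 108, using unpruned tours.*

*Proof.* Fix $\iota$. Say that a type *serves* a warehouse $w$ if one of its tours reaches $w$ safely. In that case, in every wave, a connector of that type completes its $N$ round trips to $w$. If the type can reach $w$ safely at all, Theorem 1 shows that it fails to serve $w$ with probability at most

$$\delta=\big(1-108^{-|\iota|}\big)^R\le e^{-R/108^{|\iota|}}.$$

*Shipments.* Let $g$ attain $\mathrm{OPT}(\iota)$. By its constraints, there are amounts $z_p(a,w)\ge0$, for $a$ and $w$ in the same class, with

$$\sum_a z_p(a,w)=D(w,p)g_w,\qquad\sum_w z_p(a,w)\le S(a,p).$$

For each such pair, fix a shortest chain of links $a=w_0,\dots,w_h=w$. Let $i_j$ be a type linking $w_{j-1}$ and $w_j$. No type repeats in a shortest chain, so $h\le k$. Call the pair *open* if $i_j$ serves both $w_{j-1}$ and $w_j$ for every $j$. A pair fails to be open with probability at most $2k\delta$.

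*Loading.* Knowing $\iota$, Blue dispatches exactly the shipments of open pairs. In wave $2j-1$, a connector of type $i_j$ brings the shipment from $w_{j-1}$ to its depot. In wave $2j$, another takes it to $w_j$.

Each shipment moves at most once per wave. The goods assigned to one connector and one warehouse are therefore part of the total supply, and fit into $N$ equal trips. So this loading is feasible.

*Payoff.* For $g_w>0$ and $D(w,p)>0$, let $\xi_{w,p}$ be the fraction of the amount $D(w,p)g_w$ that is not dispatched. Then $\mathbb E[\xi_{w,p}]\le2k\delta$. Warehouse $w$ satisfies at least $g_w(1-\sum_p\xi_{w,p})$ units of demand. Taking expectations and summing with weights $P(w)$ proves the first statement.

For the second, there are at most $k|\mathcal W|(M+1)^b$ triples of a type, a warehouse and an attack on at most $b$ sites. By a union bound, with probability at least $1-\eta$ each type serves every warehouse it can safely reach, under every such attack. All pairs are then open, so $u(\lambda,\iota)\ge\mathrm{OPT}(\iota)$. Proposition 1 gives equality.

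For road attacks, repeat the argument with the bound $4^{-|\iota|}$. ∎

**Corollary 3.** *In the setting of Theorem 2, suppose that Red can afford at most $b$ sites. Let $\iota^*$ minimize $\mathrm{OPT}$ over Red's plans. If $0<\epsilon<1$ and $K\ge2k\lceil108^b\ln(2kq/\epsilon)\rceil$, then the value $\mathrm{val}$ of the game satisfies*

$$(1-\epsilon)\,\mathrm{OPT}(\iota^*)\ \le\ \min_\iota u(\mu,\iota)\ \le\ \mathrm{val}\ \le\ \mathrm{OPT}(\iota^*).$$

*With the fleet of Theorem 2(2), the game has a pure Nash equilibrium $(\lambda,\iota^*)$ in which $\lambda$ is a best response to every plan of Red.*

*Proof.* The first inequality is Theorem 2(1), the second is the definition of the value, and the third is Proposition 1. If $u(\lambda,\cdot)=\mathrm{OPT}(\cdot)$, then $\lambda$ is a best response to every plan, and $\iota^*$ is a best response to $\lambda$. ∎

**Price of Robustness.** The same $\mu$ satisfies Corollary 3 for every cost function and budget that allow at most $b$ sites, including budget zero. In this regime, the loss from not knowing Red's budget, which [5] measures experimentally, is at most an $\epsilon$ fraction of the value.

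## 5 Evaluation on Worst-Case Maps

We now show that the exponential fleet, the two-way roads and the long horizon are each needed.

### 5.1 The Size of the Fleet

A *scenario* is a pair $(\iota,v)$. A walk *succeeds* in it if the walk reaches $v$ before entering $\iota$.

**Proposition 5.** *For every $b\ge1$ there are a two-way map with depot $r$ and $4^b/2$ scenarios such that no walk from $r$ succeeds in two of them. In each scenario, $\iota$ consists of $b$ roads and $v$ is connected to $r$ in $G-\iota$.*

*Proof.* We construct connected graphs $A_j$ with terminals $x,y$ and $4^{j-1}$ scenarios of $j$ roads each. They will satisfy two properties.

- **(a)** For each scenario $(\iota,v)$, the node $v$ is connected to $x$ but not to $y$ in $A_j-\iota$.
- **(b)** For distinct scenarios $(\iota,v)$ and $(\iota',v')$, the node $v$ is connected to neither terminal in $A_j-\iota-\iota'$.

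The graph $A_1$ is the path $x,v,y$, with the single scenario $(\{vy\},v)$.

For $A_{j+1}$, take three copies of $A_j$ with terminals $x_i,y_i$. Join a new center $z$ to each $x_i$ by a road $e_i$. Copy $i$ together with $e_i$ is *arm $i$*. Identify $y_1$ and $y_2$ to form the new $x$, and let $y_3$ be the new $y$. For each

$$(i,h)\in\{(1,3),(2,3),(3,1),(3,2)\}$$

and each scenario $(\iota,v)$ of copy $i$, create the scenario $(\iota\cup\{e_h\},v)$.

This scenario *severs* arms $i$ and $h$, meaning that neither arm connects $z$ to its far terminal. The node $v$ remains connected to $z$. The intact arm leads to $x$, while arm 3 is always severed. This proves (a).

For (b), take distinct scenarios with indices $(i,h)$ and $(i',h')$. By (a) for copy $i$, the node $v$ can leave that copy only through $e_i$. If $h'=i$, this road is destroyed. If $i'=i$ and the scenarios inside the copy differ, (b) for the copy applies.

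Two cases remain. Either $i'=i$ and $h'\ne h$, or $i'$ and $h'$ are the two arms other than $i$. In both, all three arms are severed, so $v$ reaches neither terminal.

Finally, take two copies of $A_b$. Identify their terminals $x$, and identify their terminals $y$ to form $r$. In each of the $2\cdot4^{b-1}$ scenarios, $v$ reaches $x$, and then reaches $r$ through the intact copy.

The union of the attacks of two scenarios separates both destinations from $r$. Within one copy this is (b). For different copies it follows from (a), as both copies are severed. A walk that succeeded in both scenarios would reach the earlier destination while avoiding both attacks, which is impossible. ∎

Thus no distribution over walks guarantees more than $2\cdot4^{-b}$, even if it depends on the map and on $b$. The same obstacle can determine the value of a game.

**Theorem 3.** *For every $b\ge1$ there is a two-way CL game with two connector types and $4^b/2$ package types, in which Red can afford at most $b$ roads and no junction, with the following properties. Every plan of Red has $\mathrm{OPT}(\iota)=1$. For every $K$ and $T$, the value of the game is at most $2K/4^b$.*

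*Proof.* Divide each road of the map of Proposition 5 into three parts, and let the scenarios attack the middle parts. The first connector type uses this subdivided map.

For each middle part $e=e^-e^+$, add a warehouse $a_e$ and roads $re^-$ and $e^+a_e$. The second type uses these new roads and the middle parts. It can reach $a_e$ exactly when $e$ is intact. Both depots are at $r$, and the scenarios' destinations are also warehouses. Middle parts cost 1, all other sites cost $b+1$, and the budget is $b$.

For each scenario $\sigma=(\iota_\sigma,v_\sigma)$, create a package type. One unit of it is supplied at $v_\sigma$, and one at each $a_e$ with $e\in\iota_\sigma$. The only demand is at $r$, for one unit of every package, with $P(r)=U(r)=1$.

Let $\iota$ be affordable. If $\iota\ne\iota_\sigma$, some $a_e$ holding package $\sigma$ is reachable. If $\iota=\iota_\sigma$, then $v_\sigma$ is reachable. Hence $\mathrm{OPT}(\iota)=1$.

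Now let Red draw $\sigma$ uniformly and play $\iota_\sigma$. Blue earns nothing unless a connector of the first type succeeds in $\sigma$. Each of these $K$ connectors succeeds in at most one scenario. ∎

Reaching value $1-\epsilon$ in this game requires $K\ge(1-\epsilon)4^b/2$. With a long horizon, Theorem 2 shows that $K=O(4^b(b+\log(1/\epsilon)))$ suffices.

### 5.2 One-Way Roads and Short Horizons

**Proposition 6.** *For every $n\ge2$, there are maps on $2n$ nodes, with one connector type and one package type, on which every mixed strategy has a bad attack $\iota$. This attack consists of at most two roads, a planner who knows it earns 1 within $2n-1$ timesteps, and the strategy's expected utility is at most*

1. *$K/n$ for every horizon, on a map with one-way roads;*
2. *$KT/n^2$, on a two-way map with $L=n^2+2n-2$.*

*Proof.* Take paths $a_1,\dots,a_n$ and $c_1,\dots,c_n$ with unit travel times. Add rungs $a_ic_i$ with travel time $n$. The depot $a_1$ holds one unit, which a single connector can carry. It is demanded at $c_n$ for payoff 1.

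Let $\iota_i$ destroy $a_ia_{i+1}$ and $c_{i-1}c_i$, where these roads exist. A safe path of length $2n-1$ remains, and every safe walk to $c_n$ crosses rung $i$.

If the rungs lead only from $a_i$ to $c_i$, a connector crosses at most one of them. If they are two-way, it crosses at most $T/n$. Averaging over $i$ gives both bounds. ∎

In the second case, the total driving time $KT$ must be proportional to the length of the whole map, although a planner who knows the attack needs only $O(\sqrt L)$ timesteps.

## 6 Conclusion

On two-way maps with a long horizon, the fleet that replaces knowledge of the attack is exponential in the number of destroyed sites and independent of the size of the map. This holds even when Red destroys junctions of arbitrary degree. Above this fleet size, Blue can route near-optimally without knowing Red's budget and without solving a game. For road attacks the optimal base of the exponent is 4. For junction attacks it lies between 4 and 108, and its exact value remains open.
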